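# A SHARP BLASCHKE CONDITION FOR GENERIC SMOOTHNESS OF PARALLEL SURFACES IN SEPARABLE HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

Let $C$ be a closed convex set in a separable Hilbert space. We show that on a Baire generic normal ray of $C$, the distances $\lambda$ at which the metric projection is weakly directionally differentiable either exhaust $(0,\infty)$ or satisfy $\sum\sqrt\lambda/(1+\lambda)<\infty$. In infinite dimensions every set $\Lambda$ with this property occurs: there is a convex body whose outer parallel surface at distance $\lambda$ is second order Gâteaux smooth everywhere if $\lambda\in\Lambda$, and only on a meager set otherwise. Neither separability nor genericity can be omitted from the first statement.

## 1. Introduction.

Let $C$ be a nonempty proper closed convex subset of a real Hilbert space $H$, with metric projection $P$ and distance function $d$. The complement of $C$ is the disjoint union of the normal rays of $C$, and also of the outer parallel surfaces $\Sigma_\lambda=\{d=\lambda\}$. Suppose some of these surfaces are second order smooth. What can be said about the others?

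For derivatives in norm the answer is known. R.B. Holmes [8] and S. Fitzpatrick and R.R. Phelps [7] related the smoothness of $P$ to that of $\partial C$. D. Noll [10] characterized directional differentiability of $P$ by second order Mosco smoothness (see [4] for extensions), and proved that it passes from one point of a normal ray to all the others.

However, the existence of a second order Taylor expansion of $\Sigma_\lambda$ in each direction corresponds to *weak* directional differentiability of $P$; compare J.M. Borwein and D. Noll [3]. Example 4 in [10, §7] shows that such an expansion at one boundary point need not pass to all parallel surfaces. More recently, Z. Wang [15] proved that continuous convex functions on separable Hilbert space have such expansions at a dense set of points, and D. Salas [14] exhibited a gap between weak and norm regularity for submanifolds with smooth squared distance. These results do not describe the dependence on $\lambda$.

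We determine this dependence in the sense of Baire category. Call $\Lambda\subset(0,\infty)$ a *Blaschke set* if

$$\sum_{\lambda\in\Lambda}\frac{\sqrt\lambda}{1+\lambda}<\infty. \tag{1.1}$$

In Section 3 we prove that, for separable $H$, the distances of weak differentiability on a generic normal ray form either a Blaschke set or all of $(0,\infty)$. In Section 4 we realize each of these sets by a body close to the unit ball of $\ell_2$. For instance, in $\ell_2$, generic smoothness of the surfaces at the distances $j^{-p}$, $j\in\mathbb N$, with $p>0$, forces generic smoothness of all parallel surfaces if and only if $p\le2$.

The construction also gives a projection which is weakly Gâteaux differentiable at every exterior point, but generically not directionally differentiable in norm. Some statements in [10] therefore need an additional hypothesis, as explained in Section 5. Section 6 shows that the dichotomy can fail on exceptional rays, and on every ray when $H$ is not separable.

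## 2. Differentiability along Rays.

Let $S$ be the unit sphere of $H$, and for $n\in S$ let $\pi_n$ be the orthogonal projection onto $n^\perp$. We identify the normal rays of $C$ with the points of the complete metric space

$$N(C)=\{(z,n)\in C\times S: P(z+n)=z\}.$$

For $\xi=(z,n)\in N(C)$ write $x_\lambda=x_\lambda(\xi)=z+\lambda n$. The map $(\xi,\lambda)\mapsto x_\lambda(\xi)$ is a homeomorphism of $N(C)\times(0,\infty)$ onto $H\setminus C$. In particular, each $\Sigma_\lambda$ is homeomorphic to $N(C)$. Put

$$Q_t(x,h)=\frac{P(x+th)-Px}{t},\qquad t>0.$$

Both $Q_t(x,\cdot)$ and $id-Q_t(x,\cdot)$ are nonexpansive and vanish at $0$. We say that $P$ is *weakly directionally differentiable* at $x$ if $Q_t(x,h)$ converges weakly as $t\to0^+$ for every $h$, and *weakly Gâteaux differentiable* if moreover the limit is linear in $h$. The symbol $dP(x)$ is reserved for a linear derivative in norm. Our object of study is

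$$W(\xi)=\{\lambda>0: P\text{ is weakly directionally differentiable at }x_\lambda(\xi)\}.$$

The following computation goes back to [7] and [10, Proposition 2.2].

**Lemma 2.1.** *On every normal ray,*

$$\|Q_t(x_\lambda,h)-Q_t(x_\rho,h)\|\le|\lambda/\rho-1|\,\|h\|. \tag{2.1}$$

*In particular, $W(\xi)$ is closed in $(0,\infty)$. If $B=dP(x_\rho)$ exists, then $B$ is symmetric, $0\le B\le I$, and for every $\lambda>0$,*

$$dP(x_\lambda)=B\big(B+\tfrac\lambda\rho(I-B)\big)^{-1}. \tag{2.2}$$

*Proof.* Let $q=Q_t(x_\rho,h)$. The whole ray from $z+tq$ through $x_\rho+th$ projects onto $z+tq$, so

$$Q_t\big(x_\lambda,\ q+\tfrac\lambda\rho(h-q)\big)=q.$$

Since $\|h-q\|\le\|h\|$, this gives (2.1). The properties of $B$ hold because $P$ is the nonexpansive gradient of the convex function $\frac12\|\cdot\|^2-\frac12d^2$. Letting $t\to0^+$ in the last identity gives (2.2). □

Let $x=x_\lambda(z,n)$. The parallel body $C_{[\lambda]}=\{d\le\lambda\}$ contains the ball of radius $\lambda$ about $z$. Hence, near $x$, the surface $\Sigma_\lambda$ consists of the points $x+y-g(y)n$, $y\in n^\perp$, where $g$ is convex and $0\le g(y)\le\|y\|^2/\lambda$. As in [10], we call $\Sigma_\lambda$ *second order (Gâteaux) smooth* at $x$ if $g(ty)/t^2$ converges as $t\to0^+$ for every $y\in n^\perp$. The next fact is essentially known from [3].

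**Lemma 2.2.** *$\Sigma_\lambda$ is second order smooth at $x=x_\lambda(\xi)$ if and only if $\lambda\in W(\xi)$. If $P$ is weakly Gâteaux differentiable at $x$, the limit of $g(ty)/t^2$ is a quadratic form.*

*Proof.* The function

$$\Delta_t(h)=t^{-2}\big(\tfrac12d^2(x+th)-\tfrac12\lambda^2-t\lambda\langle n,h\rangle\big)$$

vanishes at $0$ and has gradient $h-Q_t(x,h)$. Weak convergence of these gradients implies pointwise convergence of $\Delta_t$ by integration, with a quadratic limit in the linear case. The converse follows from

$$|\Delta_t(h+sh')-\Delta_t(h)-s\langle\nabla\Delta_t(h),h'\rangle|\le\tfrac12s^2\|h'\|^2.$$

Now write $h=y+an$ with $y\perp n$. The unit vector field $\nabla d=(id-P)/d$ is Lipschitz near $x$. On the segment from $x+ty-g(ty)n$ to $x+th$ we therefore have $\langle\nabla d,n\rangle=1-\frac12\|\nabla d-n\|^2=1+O(t^2)$. Thus $d(x+th)=\lambda+ta+g(ty)+O(t^3)$, and

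$$\Delta_t(h)=\tfrac12a^2+\lambda\, g(ty)/t^2+O(t).\qquad\square$$

## 3. Generic Rays.

In finite dimensions $W(\xi)$ is empty or equal to $(0,\infty)$, by [10, Proposition 2.2]. The following part of this alternative survives in separable spaces.

**Theorem 3.1.** *Let $H$ be separable. For every $\xi$ in a residual subset of $N(C)$, the set $W(\xi)$ is either a Blaschke set or all of $(0,\infty)$.*

Let $W_s(\xi)\subset W(\xi)$ be the set of those $\lambda$ for which the joint limit of $\langle Q_t(x,h),h'\rangle$, as $x\to x_\lambda(\xi)$ and $t\to0^+$, exists for all $h,h'$. The theorem follows at once from the next two lemmas. The first adapts the familiar principle that a derivative is generically a strict derivative (cf. [16]). Here one exceptional set has to serve for all $\lambda$.

**Lemma 3.2.** *If $H$ is separable, then $W(\xi)=W_s(\xi)$ for all $\xi$ outside a meager set.*

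*Proof.* Let $h,h'$ range over a countable dense subset of the unit ball, let $\rho>0$ and $a<b$ be rational, and let $m\in\mathbb N$. The countably many sets

$$F=\{\xi: a\le\langle Q_t(x_\rho(\xi),h),h'\rangle\le b\ \text{ for all }0<t\le1/m\}$$

are closed, so the union $M$ of their boundaries is meager.

Let $\xi\notin M$ and $\lambda\in W(\xi)$. Fix $h,h'$ as above, and put $\ell=\lim_{t\to0^+}\langle Q_t(x_\lambda(\xi),h),h'\rangle$. Given $\eta>0$, choose rationals with

$$|\lambda/\rho-1|<\eta,\qquad \ell-3\eta<a<\ell-2\eta,\qquad \ell+2\eta<b<\ell+3\eta.$$

By (2.1), $\xi$ belongs to the corresponding set $F$ for some $m$, and hence to its interior. Every $x$ close to $x_\lambda(\xi)$ is then of the form $x_{\lambda'}(\xi')$ with $\xi'\in F$ and $|\lambda'/\rho-1|<\eta$. Another application of (2.1) gives $|\langle Q_t(x,h),h'\rangle-\ell|\le4\eta$ for $t\le1/m$.

So the joint limit exists for these $h,h'$. By the uniform Lipschitz bounds and scaling, it exists for all $h,h'$. □

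We shall use the Rademacher theorem of Aronszajn [1] in the form given by Phelps [11]: a Lipschitz map of a separable Hilbert space into itself is Gâteaux differentiable in norm outside a Borel set which is null for every nondegenerate Gaussian measure. We also use Blaschke's theorem [6, Chapter 11]: the zeros of a bounded holomorphic function on $\{\operatorname{Re}w>0\}$, not identically zero, satisfy $\sum\operatorname{Re}w/(1+|w|^2)<\infty$.

**Lemma 3.3.** *If $H$ is separable, then for every $\xi$ the set $W_s(\xi)$ is either a Blaschke set or $(0,\infty)$.*

*Proof.* Let $G$ be the set of points of $H\setminus C$ where $dP$ exists. It is dense in $H\setminus C$, and it is a union of rays by Lemma 2.1.

We claim that $\lambda\in W_s(\xi)$ if and only if $dP(x)$ has a weak operator limit as $x\to x_\lambda(\xi)$ within $G$. Necessity is immediate. For sufficiency, fix $h$. Translates of Gaussian null sets are Gaussian null, so by Fubini's theorem there is a dense set of $x$ for which $dP(x+sh)$ exists for almost every $s$. For these $x$,

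$$\langle Q_t(x,h),h'\rangle=\frac1t\int_0^t\langle dP(x+sh)h,h'\rangle\,ds.$$

Bounds on the integrand near $x_\lambda(\xi)$ thus pass to the left side, first for these $x$ and then, by continuity, for all nearby $x$. This proves the claim.

By (2.1), polarization and interlacing of sequences, the claim can be restated as follows: $\lambda\in W_s(\xi)$ if and only if $\langle dP(x_\lambda(\xi_j))h,h\rangle$ converges for every $h\in S$ and every sequence $\xi_j\to\xi$ of rays contained in $G$.

Fix such $h$ and $(\xi_j)$. Let $m_j$ be the spectral measure of $dP(x_1(\xi_j))$ at $h$, and set

$$\Phi_j(w)=\int_{[0,1]}\frac{wb}{b+w^2(1-b)}\,dm_j(b),\qquad\operatorname{Re}w>0.$$

For $b>0$ the integrand is the reciprocal of $w^{-1}+w(1-b)/b$. Hence $\operatorname{Re}\Phi_j\ge0$, and the holomorphic functions $\Psi_j=1/(1+\Phi_j)$ are bounded by $1$. By (2.2),

$$\Phi_j(\sqrt\lambda)=\sqrt\lambda\,\langle dP(x_\lambda(\xi_j))h,h\rangle\in[0,\sqrt\lambda].$$

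Any two cluster points of the normal family $(\Psi_j)$ therefore agree at $\sqrt\lambda$ for all $\lambda\in W_s(\xi)$. If $W_s(\xi)$ is not a Blaschke set, they coincide. Then $\Psi_j$ converges, so $\Phi_j(\sqrt\lambda)$ converges for every $\lambda>0$, and $W_s(\xi)=(0,\infty)$. □

## 4. Prescribing the Distances.

We now show that Theorem 3.1 cannot be improved. In the bodies constructed here, the surfaces at the prescribed distances have no exceptional points at all.

**Theorem 4.1.** *Let $H$ be separable and infinite dimensional, let $\Lambda$ be a Blaschke set or $(0,\infty)$, and let $0<\varepsilon<1$. There are a symmetric closed convex set $C$, lying between the balls of radii $1\pm\varepsilon$ about $0$, and a residual set $\mathcal R\subset N(C)$ with the following properties.*

(1) *For $\lambda\in\Lambda$, $P$ is weakly Gâteaux differentiable at every point of $\Sigma_\lambda$.*

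(2) *For $(z,n)\in\mathcal R$, $\lambda\notin\Lambda$ and $h\notin\mathbb Rn$, the quotient $Q_t(z+\lambda n,h)$ has no weak limit as $t\to0^+$.*

(3) *For $(z,n)\in\mathcal R$, $\lambda>0$ and $h\notin\mathbb Rn$, this quotient has no limit in norm.*

*If $\Lambda$ is finite or equal to $(0,\infty)$, one can also arrange that $\sigma_C-(1-\varepsilon)\|\cdot\|$ and $(1+\varepsilon)\|\cdot\|-\sigma_C$ are convex, where $\sigma_C$ is the support function.*

We shall modify the support function of the ball near a dense sequence of directions. On a generic ray, the spectral distribution of the radii of curvature will then oscillate between two measures, which $P$ fails to distinguish exactly at the distances in $\Lambda$. The scheme is in the spirit of the constructions of everywhere differentiable functions with dense irregularities in [9] and [13].

Let $J=(0,\infty)$ if $\Lambda$ is an infinite Blaschke set, and $J=(1-\varepsilon,1+\varepsilon)$ otherwise. For a probability measure $m$ on $J$ and a bounded symmetric operator $R\ge0$, put

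$$\varphi_m(\lambda)=\int\frac r{r+\lambda}\,dm(r),\qquad D_\lambda(R)=R(R+\lambda I)^{-1}.$$

Then $0\le D_\lambda(R)\le I$, and the resolvent identity gives

$$\|D_\lambda(R)-D_\lambda(R')\|\le\|R-R'\|/\lambda. \tag{4.1}$$

**Lemma 4.2.** *There are probability measures $m_0,m_1$ on $J$, with $m_0$ not a point mass, such that $\varphi_{m_0}(\lambda)=\varphi_{m_1}(\lambda)$ if and only if $\lambda\in\Lambda$.*

*Proof.* It suffices to find a finite signed measure $\mu$ on $J$ such that $F(\lambda)=\int(r+\lambda)^{-1}d\mu(r)$ has zero set $\Lambda$ in $(0,\infty)$, and $\lambda F(\lambda)\to0$ as $\lambda\to\infty$. Indeed, the last condition says $\mu(J)=0$. Take any nonatomic probability measure $m$ on $J$, and normalize $m+\mu^+$ and $m+\mu^-$ to obtain $m_0$ and $m_1$. Then $\varphi_{m_0}-\varphi_{m_1}$ is a nonzero constant times $\lambda F(\lambda)$.

If $\Lambda=(0,\infty)$, take $\mu=0$. If $\Lambda=\{\lambda_1,\dots,\lambda_N\}$ with $N\ge0$, choose distinct $r_1,\dots,r_{N+2}\in J$ and expand $F(\lambda)=\prod_j(\lambda-\lambda_j)/\prod_i(\lambda+r_i)$ in partial fractions.

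If $\Lambda=\{\lambda_j\}$ is an infinite Blaschke set, put

$$G(w)=\frac1{(1+w)^4}\prod_{\lambda_j\le1}\frac{w-\sqrt{\lambda_j}}{w+\sqrt{\lambda_j}}\ \prod_{\lambda_j>1}\frac{\sqrt{\lambda_j}-w}{\sqrt{\lambda_j}+w}.$$

By (1.1), $G$ is holomorphic near $\{\operatorname{Re}w\ge0,\ w\ne0\}$. On this set it vanishes exactly at the points $\sqrt{\lambda_j}$, and it satisfies $|G(w)|\le|1+w|^{-4}$ and $G(\bar w)=\overline{G(w)}$. Integrate $2wG(w)/(w^2-\lambda)$ around $\{\operatorname{Re}w>0,\ \delta<|w|<1/\delta\}$ and let $\delta\to0$. The result is

$$G(\sqrt\lambda)=-\frac1\pi\int_0^\infty\frac{\operatorname{Im}G(i\sqrt r)}{r+\lambda}\,dr.$$

As $|G(i\sqrt r)|\le(1+r)^{-2}$, this provides $\mu$. □

The next lemma is where infinite dimension is needed. Its proof uses the idea of Naimark's dilation.

**Lemma 4.3.** *Let $R$ be a bounded symmetric operator with spectrum in $J$ on an infinite dimensional Hilbert space $T$. Let $V\subset T$ be a finite dimensional subspace, $m$ a probability measure on $J$, and $0<\delta<1$. There is a polynomial path $A(s)$, $0\le s\le1$, of symmetric operators with spectra in a compact subinterval of $J$, such that $A(0)=R$ and*

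$$\big|\big\langle\big(D_\lambda(A(s))-(1-s)D_\lambda(R)-s\varphi_m(\lambda)I\big)h,h'\big\rangle\big|\le\delta \tag{4.2}$$

*for $0\le s\le1$, $\lambda\ge\delta$, and $h,h'$ in the unit ball of $V$.*

*Proof.* Choose a probability measure $m'$ with finitely many masses $p_i$ at points $r_i\in J$, such that $|\varphi_m-\varphi_{m'}|\le\delta/8$ on $[\delta,\infty)$. Choose a symmetric $R'$ with finite spectrum in $J$ and $\|R-R'\|\le\delta^2/8$. Then $V$ lies in a finite dimensional $R'$-invariant subspace $E$.

Take isometries $L_i:V\to E^\perp$ with mutually orthogonal ranges. Let $R''$ equal $R'$ on $E$, $r_iI$ on $L_iV$, and $I$ on the orthogonal complement of these spaces. Along the polygonal path from $R$ through $R'$ to $R''$, the numbers $\langle D_\lambda(\cdot)h,h'\rangle$ stay within $\delta/8$ of their initial values. This follows from (4.1) on the first segment, and they are constant on the second.

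Let $L=\sum\sqrt{p_i}\,L_i$, an isometry of $V$ into $E^\perp$. Define an orthogonal operator $U_\alpha$ by

$$U_\alpha h=h\cos\alpha+Lh\sin\alpha,\qquad U_\alpha Lh=-h\sin\alpha+Lh\cos\alpha\qquad(h\in V),$$

and as the identity on $(V\oplus LV)^\perp$. Then

$$\langle D_\lambda(U_\alpha^*R''U_\alpha)h,h'\rangle=\cos^2\!\alpha\,\langle D_\lambda(R')h,h'\rangle+\sin^2\!\alpha\;\varphi_{m'}(\lambda)\langle h,h'\rangle.$$

Run through the polygonal path for $0\le s\le\delta/8$. Continue with $U_\alpha^*R''U_\alpha$, where $0\le\alpha\le\pi/2$ and $\sin^2\alpha=(s-\delta/8)/(1-\delta/8)$. This norm continuous path satisfies (4.2) with $\delta/4$ in place of $\delta$. Its Bernstein polynomials converge uniformly, start at $R$, and take values in the convex hull of the path. By (4.1), one of them has the required properties. □

A logarithmic cutoff now turns a path of operators into a Hessian, up to a small error.

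**Lemma 4.4.** *Let $c\in S$ and $\eta>0$. Let $B(s)$, $0\le s\le1$, be a polynomial path of bounded symmetric operators on $H$ with $B(0)=0$ and $B(s)c=0$. There are an even, positively homogeneous function $\psi$, smooth off $0$ with third derivative bounded on $S$, and a function $\theta:S\to[0,1]$, such that:*

(a) *$\theta=1$ near $c$, and $\theta(n)=0$ if $\operatorname{dist}(n,\{c,-c\})\ge\eta$;*

(b) *$\|\nabla\psi(n)\|\le\eta$ and $\|\nabla^2\psi(n)-B(\theta(n))\|\le\eta$ for all $n\in S$;*

(c) *for every $n\in S$ and $0<t\le1$ there is $s\in[0,\theta(n)]$ with*

$$\|\nabla\psi(n+tv)-\nabla\psi(n)-tB(s)v\|\le\eta t\qquad\text{for all }v\perp n,\ \|v\|\le1.$$

*Proof.* Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\tau>0$ let $\vartheta(u)=\chi(\tau\log(1/u))$, with $\vartheta(0)=1$. Define

$$u(x)=\frac{\|\pi_cx\|}{\|x\|},\qquad\theta(x)=\vartheta(u(x)),\qquad q(s,x)=\frac{\langle B(s)x,x\rangle}{2\|x\|},\qquad\psi(x)=q(\theta(x),x).$$

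We have $\theta=1$ where $u\le e^{-2/\tau}$, and $\theta=0$ where $u\ge e^{-1/\tau}$. This gives the smoothness assertions, and (a) for small $\tau$.

In what follows $1\le\|x\|\le2$, and implied constants depend only on $B$ and $\chi$. We have $\nabla\theta=O(\tau/u)$ and $\nabla^2\theta=O(\tau/u^2)$. Since $B(s)=\pi_cB(s)\pi_c$, the first two $s$-derivatives of $q$ are $O(u^2)$, and

$$\nabla_x\partial_sq=O(u),\qquad\nabla_xq=\frac{B(s)x}{\|x\|}+O(u^2),\qquad\nabla_x^2q=\frac{B(s)}{\|x\|}+O(u).$$

Both $\psi$ and $B(\theta)$ vanish near $\{u\ge\tau\}$. The chain rule therefore yields

$$\nabla\psi(x)=\frac{B(\theta(x))x}{\|x\|}+O(\tau u),\qquad\nabla^2\psi(x)=\frac{B(\theta(x))}{\|x\|}+O(\tau). \tag{4.3}$$

In particular $\nabla\psi=O(\tau)$, and (b) holds for small $\tau$.

For (c), put $u_1=\max\{u(n),2t\}$ and $s=\vartheta(u_1)\le\theta(n)$. On the segment $[n,n+tv]$ we have $1\le\|x\|\le1+t^2$ and $|u(x)-u(n)|\le t$. Moreover,

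$$B(s)/\|x\|=B(s)+O(\tau t),\qquad B(\theta(x))-B(s)=O\big(\tau\,|\log(u(x)/u_1)|\big),$$

the first estimate because $B(s)=0$ unless $t\le\tau$.

If $2t\le u(n)$, then $\frac12\le u(x)/u_1\le\frac32$. By (4.3), $\nabla^2\psi=B(s)+O(\tau)$ on the segment, and we integrate.

If $2t>u(n)$, then $u_1=2t$ and $u(x)\le3t$, so $u(x)|\log(u(x)/u_1)|=O(t)$. By (4.3), $\nabla\psi(x)=B(s)x+O(\tau t)$ at both endpoints, and we subtract.

In either case the error in (c) is $O(\tau t)$. □

*Proof of Theorem 4.1.* a) *The construction.* Let $V_1\subset V_2\subset\cdots$ be finite dimensional subspaces with dense union. Choose $c_k\in S$ so that both $(c_{2k})$ and $(c_{2k+1})$ are dense in $S$. Let $m_k$ be the measure $m_0$ or $m_1$ of Lemma 4.2, according as $k$ is even or odd, and write $\varphi_k=\varphi_{m_k}$.

Call a function *admissible* if it is even, positively homogeneous and smooth off $0$, its third derivative is bounded on $S$, and its Hessians at the points $n\in S$, restricted to $n^\perp$, have spectra in one compact subinterval of $J$. The Hessian at $n$ annihilates $n$, so an admissible function is convex. We define admissible functions $\sigma_k$, with Hessians $R_k(n)$, starting from $\sigma_0=\|\cdot\|$ and $t_0=\varepsilon$.

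Given $\sigma_{k-1}$, choose $0<t_k\le t_{k-1}/2$ such that

$$\|\nabla\sigma_{k-1}(n+tv)-\nabla\sigma_{k-1}(n)-tR_{k-1}(n)v\|\le2^{-k}t \tag{4.4}$$

for $n\in S$, $v\perp n$, $\|v\|\le1$ and $0<t\le t_k$. Apply Lemma 4.3 with

$$T=c_k^\perp,\qquad R=R_{k-1}(c_k)|_T,\qquad V=\pi_{c_k}V_k,\qquad m=m_k,\qquad\delta=2^{-k}.$$

Extend the resulting path $A_k$ to $H$ by $A_k(s)c_k=0$. Apply Lemma 4.4 to $c_k$ and $B_k=A_k-A_k(0)$, with a number $\eta_k\le2^{-k}t_k$ to be fixed shortly. This gives $\psi_k$ and $\theta_k$. Set

$$\sigma_k=\sigma_{k-1}+\psi_k,\qquad R_{k,s}(n)=R_{k-1}(n)+\pi_nB_k(s)\pi_n\quad(0\le s\le\theta_k(n)).$$

If $\theta_k(n)=0$, the only operator so defined is $R_{k-1}(n)$. Otherwise $n$ is within $\eta_k$ of $\pm c_k$, and

$$\pi_n=\pi_{c_k}+O(\eta_k),\qquad R_{k-1}(n)=A_k(0)+O(\eta_k),\qquad R_{k,s}(n)=A_k(s)+O(\eta_k),$$

with constants depending only on $\sigma_{k-1}$ and $A_k$. In both cases

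$$\pi_nB_k(s)\pi_n=B_k(s)+O(\eta_k),\qquad R_k(n)=R_{k,\theta_k(n)}(n)+O(\eta_k).$$

Using (4.1) and (4.2), we fix $\eta_k$ so small that $\sigma_k$ is admissible, $R_{k,s}(n)\ge0$, $\|\pi_nB_k(s)\pi_n-B_k(s)\|\le2^{-k}$, and

$$\big|\big\langle\big(D_\lambda(R)-(1-s)D_\lambda(R_{k-1}(n))-s\varphi_k(\lambda)\pi_n\big)h,h'\big\rangle\big|\le2^{1-k}. \tag{4.5}$$

Here $n\in S$, $0\le s\le\theta_k(n)$, $\lambda\ge2^{-k}$, and $h,h'$ lie in the unit ball of $V_k$. We require (4.5) for $R=R_{k,s}(n)$, and also for $R=R_k(n)$ with $s=\theta_k(n)$.

Since $\sum\eta_k\le\varepsilon$, the gradients $\nabla\sigma_k$ converge uniformly off $0$. Thus $\sigma=\lim\sigma_k$ is even, sublinear and $C^1$ off $0$, and $|\sigma-1|\le\varepsilon$ on $S$. It is the support function of a symmetric body $C$ between the required balls, and $n\mapsto(\nabla\sigma(n),n)$ is a homeomorphism of $S$ onto $N(C)$. When $J=(1-\varepsilon,1+\varepsilon)$, the two convexity assertions hold for each $\sigma_k$ and pass to the limit.

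b) *The difference quotients of $P$.* Fix $n\in S$, and put $x_\lambda=\nabla\sigma(n)+\lambda n$. For $t_{k+1}<t\le t_k$, let $s$ be given by Lemma 4.4(c) for $\psi_k$, and put $R^t=R_{k,s}(n)$. We have $\sum_{j>k}\|\nabla\psi_j\|\le2^{-k}t_{k+1}$ everywhere off $0$. Together with (4.4), this gives

$$\|\nabla\sigma(n+tv)-\nabla\sigma(n)-tRv\|\le5\cdot2^{-k}t\qquad(v\perp n,\ \|v\|\le1) \tag{4.6}$$

for $R=R^t$. By (4.4) at stage $k+1$, the estimate (4.6) also holds for $t=t_{k+1}$ and $R=R_k(n)$.

Let $h=y+an$ with $y\perp n$ and $\|h\|\le\lambda$. By scaling, only such $h$ need be considered. For either choice of $(t,R)$, put $v=(R+\lambda I)^{-1}y$, so that $v\perp n$, $\|v\|\le1$ and $Rv=D_\lambda(R)h$. Let

$$n'=\frac{n+tv}{\|n+tv\|}=n+tv+O(t^2).$$

The point $\nabla\sigma(n')+(\lambda+ta)n'$ projects onto $\nabla\sigma(n')$. By (4.6), this point equals $x_\lambda+th+o(t)$, and its projection equals $\nabla\sigma(n)+tRv+o(t)$. Since $P$ is nonexpansive, we obtain the norm limits

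$$Q_t(x_\lambda,h)-D_\lambda(R^t)h\to0\qquad(t\to0^+), \tag{4.7}$$

$$Q_{t_{k+1}}(x_\lambda,h)-D_\lambda(R_k(n))h\to0\qquad(k\to\infty). \tag{4.8}$$

c) *Proof of* (1). Let $\lambda\in\Lambda$, so that $\varphi_k(\lambda)=\varphi_0(\lambda)$ for all $k$. Fix $n\in S$ and $h,h'$ in the unit ball of some $V_l$, and put

$$a_k=\big\langle\big(D_\lambda(R_k(n))-\varphi_0(\lambda)\pi_n\big)h,h'\big\rangle.$$

For large $k$, (4.5) gives $|a_k-(1-\theta_k(n))a_{k-1}|\le2^{1-k}$. Hence

$$\theta_k(n)|a_{k-1}|\le|a_{k-1}|-|a_k|+2^{1-k}.$$

It follows that $\sum\theta_k(n)|a_{k-1}|<\infty$, and therefore $(a_k)$ converges.

If $R_k(n)$ is replaced by $R_{k,s}(n)$ in the definition of $a_k$, then by (4.5) the resulting number differs from $a_{k-1}$ by at most $\theta_k(n)|a_{k-1}|+2^{1-k}$, which tends to $0$. Thus $\langle D_\lambda(R^t)h,h'\rangle$ converges as $t\to0^+$. By density, the contractions $D_\lambda(R^t)$ converge in the weak operator topology, and (4.7) proves (1).

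d) *Proof of* (2) *and* (3). Let $\mathcal R$ consist of the rays whose direction $n$ satisfies $\theta_k(n)=1$ for infinitely many even $k$ and for infinitely many odd $k$. Since $\theta_k=1$ near $c_k$, this set is residual.

Fix such an $n$, and let $k\to\infty$ through the indices of parity $i\in\{0,1\}$ with $\theta_k(n)=1$. By (4.5), $D_\lambda(R_k(n))\to\varphi_i(\lambda)\pi_n$ in the weak operator topology, for every $\lambda>0$. By (4.8), both $\varphi_0(\lambda)\pi_nh$ and $\varphi_1(\lambda)\pi_nh$ are weak cluster points of $Q_t(x_\lambda,h)$. This proves (2).

For (3), take $i=0$. The smooth convex functions $f_k(\lambda)=\langle D_\lambda(R_k(n))h,h\rangle$ converge pointwise to the smooth function $\varphi_0(\lambda)\|\pi_nh\|^2$, so their derivatives converge as well. By the spectral theorem,

$$\|D_\lambda(R_k(n))h\|^2=f_k(\lambda)+\lambda f_k'(\lambda)\ \longrightarrow\ \|\pi_nh\|^2\int\Big(\frac r{r+\lambda}\Big)^2dm_0(r).$$

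As $m_0$ is not a point mass, this limit is strictly larger than $\|\varphi_0(\lambda)\pi_nh\|^2$. The weak convergence along these indices is therefore not convergence in norm, and (4.8) gives (3). □

## 5. Applications.

In this section $H$ is separable and infinite dimensional. Call $\Sigma_\lambda$ *generically smooth* if it is second order smooth on a residual subset of itself. We can now say which sets of distances suffice to test this property.

**Theorem 5.1.** *For $\Lambda\subset(0,\infty)$ the following are equivalent:*

(1) *$\sum_{\lambda\in\Lambda}\sqrt\lambda/(1+\lambda)=\infty$;*

(2) *for every closed convex set whose surfaces $\Sigma_\lambda$, $\lambda\in\Lambda$, are generically smooth, all outer parallel surfaces are generically smooth;*

(3) *for every bounded symmetric convex body whose surfaces $\Sigma_\lambda$, $\lambda\in\Lambda$, are second order smooth at every point, all outer parallel surfaces are generically smooth.*

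*Proof.* Assume (1), and choose a countable $\Lambda_0\subset\Lambda$ over which the sum still diverges. Under the hypothesis of (2), Lemma 2.2 gives $\Lambda_0\subset W(\xi)$ for a residual set of $\xi$. By Theorem 3.1, $W(\xi)=(0,\infty)$ on a residual set. This proves (2), and (2) clearly implies (3). If (1) fails, the body of Theorem 4.1 contradicts (3). □

After Corollary 6.4 of [10] it is suggested that second order Gâteaux smoothness does not imply differentiability of $P$, even if a ball touches the boundary from within at every point. The next result confirms this, with generic failure on every parallel surface.

**Corollary 5.2.** *There is a bounded symmetric convex body $K$ whose boundary is second order smooth at every point and is touched from within by a unit ball at every point, while each outer parallel surface of $K$ is second order smooth only on a meager subset.*

*Proof.* Apply Theorem 4.1 with $\Lambda=\{1\}$, and let $K=C_{[1]}$. Then $K_{[\lambda]}=C_{[1+\lambda]}$, and Lemma 2.2 applies. □

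**Corollary 5.3.** *There is a bounded symmetric convex body $C$ such that $P$ is weakly Gâteaux differentiable at every point of $H\setminus C$, but directionally differentiable in norm only on a meager subset of $H\setminus C$.*

*Proof.* Take $\Lambda=(0,\infty)$ in Theorem 4.1. □

**Remark.** By the Rademacher theorem, the meager set in Corollary 5.3 cannot be empty.

The corollary contradicts Proposition 2.3 of [10], and with it the implications (4) ⇒ (2) of Theorem 3.3 and (2) ⇒ (1) of Theorem 6.2 there. Those arguments invoke Attouch's theorem [2], which requires the limits of the resolvents to be the resolvents of a single convex function. This is not automatic: our limits $\varphi_0(\lambda)\pi_n$ are not of the form $D_\lambda(R)$ with $R$ independent of $\lambda$. The characterization of norm differentiability by Mosco derivatives, for which see also [4] and [5], is not in question.

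## 6. Examples.

Let $F$ be any relatively closed subset of $(0,\infty)$. We construct bodies showing that genericity and separability are both needed in Theorem 3.1. We begin with a function.

**Example 1.** *There is a convex $C^{1,1}$ function $f$ on $\ell_2$, with $f(0)=0$ and $\nabla f(0)=0$, of class $C^2$ off $0$ with $\frac14I\le\nabla^2f\le2I$, whose resolvent $j_\mu=(id+\mu\nabla f)^{-1}$ is weakly Gâteaux differentiable at $0$ for $\mu\in F$, and not weakly directionally differentiable at $0$ for $\mu\notin F$.*

Fix a unit vector $e$. Take a smooth curve of unit vectors $v_s\perp e$, $s\ge0$, with bounded first and second derivatives, which tends weakly to $0$ as $s\to\infty$. Choose a smooth compactly supported $\omega\ge0$ on $\mathbb R$ such that, for $\mu>0$, we have $\omega(-\mu/(2+2\mu))=0$ exactly when $\mu\in F$. The function $\Omega(a,b)=a^4\omega(b/a)$, with $\Omega(0,b)=0$, is of class $C^3$. For small $\eta>0$ put

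$$A_s=I+\tfrac12(e\otimes v_s+v_s\otimes e),\qquad g_s(y)=\tfrac12\langle A_sy,y\rangle+\eta\sin^2\!s\ \frac{\Omega(\langle y,e\rangle,\langle y,v_s\rangle)}{\|y\|^2},$$

$$s(r)=\eta\log\log(3+1/r),\qquad f(y)=g_{s(\|y\|)}(y),$$

both functions being $0$ at the origin. Since $rs'(r)$ and $r^2s''(r)$ are $O(\eta)$, the Hessians of $g_s$ and $f$ off $0$ are of the form $A_s+O(\eta)$. For small $\eta$ they lie between $\frac14I$ and $2I$.

As $rs'(r)\to0$ for $r\to0$, we have $\nabla f(ty)/t-\nabla g_{s(t)}(y)\to0$ uniformly for bounded $y$. Since $j_\mu$ is nonexpansive, it follows that

$$j_\mu(th)/t=(id+\mu\nabla g_{s(t)})^{-1}h+o(1). \tag{6.1}$$

Observe also that for $h'\perp v_s$, the vector $y=(I+\mu A_s)^{-1}h'$ satisfies

$$\langle y,v_s\rangle=-\frac{\mu}{2+2\mu}\langle y,e\rangle. \tag{6.2}$$

Let $\mu\in F$, and take $h'=h-\langle h,v_s\rangle v_s$. By (6.2), the nonnegative second term of $g_s$ vanishes at $y$, and hence so does its gradient. Thus $y=(id+\mu\nabla g_s)^{-1}h'$. Since $h'\to h$ as $s\to\infty$, the quotient (6.1) equals $(I+\mu A_{s(t)})^{-1}h+o(1)$. These inverses are fixed linear combinations of $I$, $e\otimes e$, $e\otimes v_s$, $v_s\otimes e$ and $v_s\otimes v_s$. They therefore converge weakly to an operator bounded below by $(1+2\mu)^{-1}I$.

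Let $\mu\notin F$. The vector $y_s=(id+\mu\nabla g_s)^{-1}e$ minimizes $g_s(y)+\|e-y\|^2/(2\mu)$. By Euler's identity the minimum equals $(1-\langle y_s,e\rangle)/(2\mu)$, and by orthogonal invariance it depends only on $\sin^2s$. It is strictly larger for $\sin^2s=1$ than for $\sin^2s=0$, because by (6.2) the nonnegative perturbation is positive at the unique unperturbed minimizer. By (6.1), $\langle j_\mu(te),e\rangle/t$ has no limit.

**Example 2.** Let $H$ be the $\ell_2$-sum of copies of $\ell_2$ indexed by a set $\Gamma$. With $f$ from Example 1, put

$$\hat f(x)=\sum_{\gamma\in\Gamma}f(x_\gamma),\qquad C=\{\hat f\le1\}.$$

For $z\in\partial C$ let $\nu=\nabla\hat f(z)$. The bounds on $\nabla^2f$ give $\frac14\le\|\nu\|\le6$. We claim that

$$W(z,\nu/\|\nu\|)=\|\nu\|\,F\qquad\text{whenever some component }z_\gamma\text{ is }0. \tag{6.3}$$

Let $x=z+\mu\nu$ with $\mu>0$, and $z_t=P(x+th)$. Then $x+th=z_t+\mu_t\nabla\hat f(z_t)$, where $\mu_t=d(x+th)/\|\nabla\hat f(z_t)\|=\mu+ta_t$ with $a_t$ bounded. The resolvent $\hat\jmath=(id+\mu\nabla\hat f)^{-1}$ acts as $j_\mu$ in each component, and

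$$Q_t(x,h)=\frac{\hat\jmath\,(x+t(h-a_t\nu))-\hat\jmath\,(x)}t+O(t). \tag{6.4}$$

If $\mu\notin F$, take $h_\gamma=e$ in a component where $z_\gamma=0$. That component of (6.4) is $j_\mu(te)/t+O(t)$, which has no weak limit.

If $\mu\in F$, then Example 1 and the inverse function theorem, applied in each component, show that $\hat\jmath$ has a weak Gâteaux derivative $M\ge(1+2\mu)^{-1}I$ at $x$. The directions $h-a_t\nu$ lie in a compact set, so $Q_t(x,h)-M(h-a_t\nu)\to0$ weakly. Also $\langle Q_t(x,h),\nu\rangle\to0$, because $\hat f(z_t)=\hat f(z)$. Hence $a_t\to\langle Mh,\nu\rangle/\langle M\nu,\nu\rangle$, and $Q_t(x,h)$ converges weakly. This proves (6.3).

If $\Gamma$ has two elements, then $H$ is separable, and a suitable dilate of $C$ has a ray with $W(\xi)=F$. So Theorem 3.1 does not extend to all rays.

If $\Gamma$ is uncountable, every $z$ has a vanishing component, and (6.3) holds on every ray. For $F=(0,1]$, the surface $\Sigma_\lambda$ is then second order smooth everywhere when $\lambda\le\frac14$, and nowhere when $\lambda>6$. Thus Theorems 3.1 and 5.1 fail in every nonseparable Hilbert space.
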